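# The Complexity of Learning an Adversarially Robust Decision Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, an optimal decision tree of depth $D$ can be learned in quasi-polynomial time. Against adversarial examples, greedy methods carry no guarantee and exact methods search a space that is doubly exponential in $D$. In this work we show that the true complexity lies strictly in between. For data with at most $2^D$ features, we give an algorithm that runs in time $\exp(2^{O(\sqrt{D\log D})})$ and returns a single, deeper tree. Its adversarial test error is within any fixed $\delta$ of that of the best depth-$D$ tree. The algorithm solves a linear program, samples a tree from the solution and applies robust relabeling. We then prove that the square root is optimal. Unless 3-SAT has randomized algorithms with runtime $2^{N^{o(1)}}$, a learner that returns a tree of any size needs time $\exp(2^{\sqrt D/\mathrm{polylog}\,D})$. This holds even if the best tree is almost perfect and the learner only has to beat random guessing slightly. Finally, we show that near-optimal adversarial *training* error is attainable in quasi-polynomial time by a greedy method.

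**Keywords:** Decision trees · Adversarial examples · Computational complexity

## 1 Introduction

Decision trees are a standard model for tabular data, and small changes to the input often change their predictions. Much effort has therefore gone into learning trees that are correct on a whole neighborhood of each data point. Greedy robust learners [4,5,18] are fast but can be arbitrarily far from optimal. Exact methods [19] are practical only for very shallow trees.

Vos and Verwer [20] identify deep robust trees as the main difficulty and solve one part of the problem. They show that once the splits are fixed, the best leaf labels can be computed in polynomial time. This leaves the choice of the splits. To our knowledge, the best published worst-case guarantee comes from trying all of them, which takes time exponential in the number $2^D$ of leaves. One might hope to avoid this by quickly growing a larger tree that relabeling then makes near-optimal.

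We determine how far this approach, or any other that returns a single tree, can go. Theorem 1 grows a tree whose relabeling competes with the best depth-$D$ tree on every distribution. In terms of $s=2^D$, it lowers the runtime from $\exp(s^{1+o(1)})$ to $\exp(s^{o(1)})$. Theorem 2 gives a matching lower bound, up to polylogarithmic factors in the top exponent (Table 1). The lower bound allows trees of any size, so it covers every splitting criterion, pruning rule and relabeling step.

**Table 1.** Time to learn a single tree whose test error is within a fixed $\delta<1/2$ of the best depth-$D$ tree, with at most $2^D$ features.

| Setting | Time |
|---|---|
| No adversary, dynamic programming [15] | $2^{O(D^2)}$ |
| Adversary, exhaustive search | $\exp(O(D2^D))$ |
| Adversary, Theorem 1 | $\exp(2^{O(\sqrt{D\log D})})$ |
| Adversary, conditional lower bound of Theorem 2 | $\exp(2^{\sqrt D/(\log D)^{O(1)}})$ |

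The square root has the same source in both bounds. Optimizing $k$ consecutive levels jointly costs time doubly exponential in $k$. Each of the $D/k$ boundaries between such groups of levels multiplies the depth that the learner needs. The two costs balance near $k=\sqrt D$.

Theorem 3 shows that the lower bound depends on the need to generalize. On the training set, a greedy learner with restarts comes within a factor $1+O(\delta)$ of the optimal error in quasi-polynomial time.

## 2 Background Information

### 2.1 Robust Decision Tree Learning

We consider samples $(x,y)\in\mathbb R^d\times\{0,1\}$ and trees whose nodes compare one feature with a threshold. The adversary may move $x$ anywhere in $S(x)=\{x':\|x'-x\|_\infty\le\epsilon\}$. A sample *reaches* a leaf if $S(x)$ meets the region of that leaf. For a distribution $\mathcal P$ we write

$$\mathrm{err}(T)=\Pr_{(x,y)\sim\mathcal P}\big[\exists x'\in S(x):T(x')\ne y\big],\qquad \mathrm{OPT}_D=\inf_{\mathrm{depth}(T)\le D}\mathrm{err}(T).$$

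A learner receives $D$, $\epsilon$ and independent samples from $\mathcal P$, and writes out a tree. Arithmetic on feature values has unit cost, and $\log$ denotes the binary logarithm. We use three elementary facts.

**(F1)** Splits with an empty side can be deleted, so we may assume that all leaf regions are nonempty. A sample then reaches a leaf exactly when $S(x)$ meets every half-space on the path to it. This holds because, in each coordinate, pairwise intersecting intervals have a common point.

**(F2)** On a training set $(x_i,y_i)_{i\le n}$ it suffices to use the set $Q$ of splits whose threshold on feature $a$ is $-\infty$ or an endpoint $x_{ia}\pm\epsilon$. Thus $|Q|\le d(2n+1)$. Indeed, on $S(x_i)$, rounding all thresholds down to such values has the same effect as rounding each input coordinate up to an endpoint. The rounded input stays in $S(x_i)$, so no new errors arise.

**(F3)** With $n=O(s\log(sd/\delta)/\delta^2)$ samples, with probability at least $0.9$, the adversarial training and test errors of all trees with at most $s$ leaves differ by at most $\delta/4$. By (F1), the errors of a tree on $2n$ samples depend only on its shape, features and labels, and on the positions of its thresholds among the endpoints. There are therefore $\Pi\le(2nd)^{O(s)}$ error patterns. The Vapnik–Chervonenkis inequality [16] bounds the probability of a deviation above $\alpha$ by $4\Pi e^{-n\alpha^2/8}$.

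By (F3), polynomially many samples in $2^D$, $\log d$ and $1/\delta$ suffice for learning. The difficulty we study is computational.

### 2.2 Relabeling and Minimum Vertex Covers

The *conflict graph* of a tree joins two training samples if they have different labels and reach a common leaf. Vos and Verwer [20, Theorem 1] prove that the least number of adversarial errors over all labelings of the leaves equals the size of a minimum vertex cover of this bipartite graph. Their *robust relabeling* finds such a labeling in polynomial time. We use it as a rounding procedure.

**Lemma 1.** *Give each leaf $t$ a value $f_t\in[0,1]$, and let $z_i$ be the maximum of $|f_t-y_i|$ over the leaves reached by sample $i$. After robust relabeling, the tree makes at most $\sum_i z_i$ adversarial errors.*

*Proof.* If $i$ and $j$ conflict at leaf $t$, then $z_i+z_j\ge f_t+(1-f_t)=1$. Hence every matching has at most $\sum_i z_i$ edges. By Kőnig's theorem the same bound holds for a minimum vertex cover. □

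Gnecco Heredia et al. [10] prove the related fact that a randomized binary classifier can be thresholded without increasing its adversarial risk. General results on robust learning bound the sample complexity [12], or use an optimization oracle to build a majority vote [1]. They do not give a faster way to find a single tree.

### 2.3 Hardness of Decision Tree Learning

Without an adversary, the errors of two subtrees add up. Dynamic programming then finds an optimal depth-$D$ tree in time $(nd)^{O(D)}$ [15]; see [9] for the noiseless case. The known lower bounds for ordinary depth-$D$ trees, such as those of Koch, Strassle and Tan [13] and Vardi [17], are therefore at most quasi-polynomial. With an adversary, a sample that fails in both subtrees counts only once, and this decomposition is lost.

Our lower bound starts from the following probabilistically checkable proofs.

**PCP theorem of Dinur, Harsha and Kindler [7].** *There is a constant $a>0$ and a polynomial-time nonadaptive verifier for 3-SAT with the following properties. On formulas of size $N$ it uses $O(\log N)$ random bits and reads $m\le(\log\log N)^{O(1)}$ symbols of a proof over an alphabet of size at most $N$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $N^{-a}$.*

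## 3 Growing Trees for Relabeling

We first play against a weaker adversary. The learner reveals a random tree $k$ levels at a time, and the adversary must move through these levels before seeing the next ones. An optimal strategy for this game is the solution of a linear program.

The real adversary sees the entire tree in advance. To withstand it, we run many copies of the game and multiply their number in every round. This idea comes from the round reduction for Arthur–Merlin games of Babai and Moran [2]. Robust relabeling then turns the outcomes of the copies into labels.

**Theorem 1.** *Let $D\ge2$, $1\le k\le D$, $0<\delta<1/2$ and $r=\lceil D/k\rceil$. There is a depth bound $\Delta=(D/\delta)^{O(r)}$ such that the following holds for every distribution and every $\epsilon\ge0$. In time $(2^\Delta d)^{O(r2^k)}$, Algorithm 1 returns a tree $T$ of depth at most $\Delta$ that, with probability at least $0.8$, satisfies*

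$$\mathrm{err}(T)\le \mathrm{OPT}_D+\delta .$$

*In particular, for fixed $\delta$ and $k=\lceil\sqrt{D\log D}\rceil$, the depth is $2^{O(\sqrt{D\log D})}$ and the runtime is $(2d)^{2^{O(\sqrt{D\log D})}}$.*

### 3.1 A Linear Program

Fix a training set of $n$ samples. A *block* is an unlabeled complete tree of depth $k$ with splits from $Q$, where empty leaf regions are allowed. A *history* of length $j\le r$ is a sequence $h=(B_1,\lambda_1,\dots,B_j,\lambda_j)$ of blocks, each followed by one of its leaves. Its region is the intersection of the regions of these leaves. We write $hB\lambda$ for an extension of $h$ by one round.

A *strategy* $p$ specifies a distribution $p(B\mid h)$ on blocks when $|h|<r$, and a distribution $p(c\mid h)$ on labels when $|h|=r$. Its *loss* $v_i(h)\in[0,1]$ on sample $i$ is defined backwards. For $|h|=r$, put $v_i(h)=p(1-y_i\mid h)$ if $S(x_i)$ meets the region of $h$, and $v_i(h)=0$ otherwise. For $|h|<r$, put

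$$v_i(h)=\sum_B p(B\mid h)\,\max_\lambda v_i(hB\lambda).\tag{1}$$

**Lemma 2.** *A strategy that minimizes $\sum_i v_i(\varnothing)$ can be computed in time $(2nd)^{O(r2^k)}$. The minimum is at most the number of adversarial training errors of any depth-$D$ tree.*

*Proof.* We use the sequence form of the game [14]. Minimize $\sum_iV_i(\varnothing)$ over nonnegative variables, subject to $w(\varnothing)=1$ and the following constraints. For $|h|<r$ and all $B,\lambda,i$, require

$$w(h)=\sum_B w(h,B),\qquad w(hB\lambda)=w(h,B),$$
$$V_i(h)=\sum_BV_i(h,B),\qquad V_i(h,B)\ge V_i(hB\lambda).$$

For $|h|=r$, require $w(h)=w(h,0)+w(h,1)$, and require $V_i(h)\ge w(h,1-y_i)$ whenever $S(x_i)$ meets the region of $h$.

A strategy gives a feasible solution in which $w$ is the product of the probabilities of the learner's moves and $V_i(h)=w(h)v_i(h)$. Conversely, a feasible solution gives the strategy $p(\cdot\mid h)=w(h,\cdot)/w(h)$, chosen arbitrarily where $w(h)=0$. Backward induction shows that this strategy has $w(h)v_i(h)\le V_i(h)$. The linear program therefore finds an optimal strategy. There are at most $(|Q|^{2^k}2^k)^j$ histories of length $j$ and all coefficients are $0$ or $\pm1$, which gives the runtime.

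Given a depth-$D$ tree, move its splits into $Q$ by (F2), pad it to a complete tree of depth $rk$ and cut it into blocks. This is a deterministic strategy, and $v_i(\varnothing)$ indicates whether the tree errs on sample $i$. □

### 3.2 From a Strategy to a Tree

Set

$$\gamma=\frac{\delta}{40r},\qquad b=\left\lceil\frac{k+\ln(1/\gamma)}{\gamma^2}\right\rceil,\qquad \Delta=2kb^r .$$

---
**Algorithm 1.** Grow and relabel

1. Compute an optimal strategy $p$ by Lemma 2.
2. Let $T$ be a single leaf, carrying a list that contains only the empty history.
3. Repeat $r$ times, for every current leaf $t$:
   - For each entry $h$ of the list of $t$, independently draw $b$ blocks from $p(\cdot\mid h)$.
   - Replace $t$ by the tree that evaluates all drawn blocks one after another.
   - Each new leaf determines a leaf $\lambda$ of every drawn block $B$. Give it the list of the resulting histories $hB\lambda$, with repetitions.
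4. Return the robust relabeling of $T$.

---

After $j$ rounds, every list has $b^j$ entries and the depth is $k(b+\dots+b^j)\le2kb^j$. The region of each leaf lies inside the region of every history in its list.

**Lemma 3.** *With probability at least $0.9$, the returned tree makes at most $\sum_iv_i(\varnothing)+\delta n/2$ adversarial training errors.*

*Proof.* Fix a sample $i$, and let $\Phi_i(t)$ be the average of $v_i$ over the list of leaf $t$. Condition on the first $j$ rounds and consider a current leaf $t$. Each of the $b^{j+1}$ blocks drawn at $t$ gives a variable $\max_\lambda v_i(hB\lambda)\in[0,1]$. These variables are independent, and by (1) their average $X_t$ has expectation $\Phi_i(t)$. Every new leaf $t'$ below $t$ satisfies $\Phi_i(t')\le X_t$.

There are at most $2^{2kb^j}$ current leaves. By Hoeffding's inequality and a union bound, the probability that $X_t>\Phi_i(t)+\gamma$ for one of them is at most

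$$2^{2kb^j}e^{-2\gamma^2b^{j+1}}\le e^{-2b^j(\gamma^2b-k)}\le\gamma .$$

So with probability at least $1-r\gamma$, every final leaf has $\Phi_i(t)\le v_i(\varnothing)+r\gamma$.

For a final leaf $t$, let $f_t$ be the average of $p(1\mid h)$ over its list. If sample $i$ reaches $t$, then $S(x_i)$ meets the region of every listed history, so $|f_t-y_i|=\Phi_i(t)$. The values $z_i$ of Lemma 1 therefore satisfy

$$\mathbb E\max\{z_i-v_i(\varnothing),0\}\le2r\gamma=\delta/20 .$$

By Markov's inequality, these nonnegative quantities sum to at most $\delta n/2$ with probability at least $0.9$. Now apply Lemma 1. □

### 3.3 Generalization and Runtime

*Proof of Theorem 1.* Choose $n$ as in (F3) with $s=2^\Delta$. Since $\Delta\ge D$, fact (F3) covers both the returned tree and all depth-$D$ trees. Together with Lemmas 2 and 3, it gives

$$\mathrm{err}(T)\le\mathrm{OPT}_D+\delta/4+\delta/2+\delta/4$$

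with probability at least $0.8$.

We have $b=(D/\delta)^{O(1)}$, so $\Delta=(D/\delta)^{O(r)}$. Since $\Delta\ge1/\delta$, we also have $n=(2^\Delta d)^{O(1)}$. The linear program takes time $(2^\Delta d)^{O(r2^k)}$, and growing and relabeling fit within the same bound. For fixed $\delta$ and $k=\lceil\sqrt{D\log D}\rceil$ we have $r\log D=O(k)$, which gives the last claim. □

## 4 A Matching Lower Bound

We assume that 3-SAT on formulas of size $N$ has no bounded-error randomized algorithm with runtime $2^{N^{o(1)}}$. This is implied by the randomized Exponential Time Hypothesis.

**Theorem 2.** *Under this assumption there is a constant $c$ such that, with $g(D)=2^{\sqrt D/(\log D)^c}$, no randomized learner with runtime $2^{g(D)}$ solves the following problem for all large $D$. The input is a distribution on $[0,1]^d\times\{0,1\}$ with $d\le2^D$, $\epsilon=1/4$ and $\mathrm{OPT}_D\le1/g(D)$. The learner must return, with probability at least $2/3$, a decision tree of any size with*

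$$\mathrm{err}(T)\le\tfrac12-1/g(D).$$

The theorem follows from a reduction.

**Proposition 1.** *There are constants $c_0,C\ge1$ such that the following holds for large $N$. Let $r$ be an integer with $5\le r\le\log N/(\log\log N)^{c_0}$, and let $\ell=2^r$. Every formula of size $N$ defines a distribution with at most $2^{C\log^2N}$ features that can be sampled in time $2^{O(\log^2N)}$. For $\epsilon=1/4$:*

1. *If the formula is satisfiable, some tree of depth at most $Cr\log N$ has error at most $1/\ell$.*
2. *Otherwise, every tree with at most $2^{\ell/4}$ leaves has error at least $1/2-1/\ell$.*

In the construction, the label is stored at the ends of many routes of length $r$, some of which are erased. A valid proof lets a tree follow a single safe route. For an unsatisfiable formula, the adversary can in effect erase one continuation of its choice at every point that the tree visits. The tree must then follow two continuations at each step, and hence $2^r$ routes.

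We describe samples by *patterns* in $\{0,1,*\}^d$, where the adversary may set each $*$ to either bit. A pattern becomes a point of $[0,1]^d$ when $*$ is replaced by $1/2$. A Boolean tree is realized with the same error by thresholds at $1/2$. Conversely, identify $1/4$ with 0 and $3/4$ with 1. The ball of radius $1/4$ around a pattern contains all its completions. Restricting any tree to $\{1/4,3/4\}^d$ thus gives a Boolean tree with no more leaves and no larger error. It suffices to treat Boolean trees.

### 4.1 Erasing Views of a Proof

Put $K=\ell^6$ and $\beta=\ell^{-7}$. Take the verifier of Sect. 2.3, with set of random strings $E$ and alphabet $\Gamma$. On $e\in E$ it reads the positions $q_1(e),\dots,q_m(e)$. By repeating queries we make $m$ a power of two, so that all probabilities below are dyadic. We choose $c_0$ large enough that

$$N^{-a}\le2^{-35rm}=\beta^{5m}.\tag{2}$$

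A *view* is a tuple $o\in O=\Gamma^m$ of answers. A view that gives two different symbols to one position counts as rejected. Let $\mu_q$ be the probability that $q_j(e)=q$ for uniform $e$ and $j$, so that $\sum_q\mu_q=1$.

An *eraser* is a set $R$ of position–symbol pairs. A random eraser contains each pair $(q,\alpha)$ independently with probability $\beta\mu_q$. We say that $R$ *erases* $(e,o)$ if the verifier rejects $o$ on $e$, or if $R$ contains one of the $m$ position–symbol pairs specified by $(e,o)$.

The next lemma is a list-decoding argument of the kind used by Dinur and Safra [8].

**Lemma 4.**

1. *If the formula is satisfiable, there is a map $\sigma:E\to O$ such that, with probability at least $1-\beta$, a random eraser erases none of the pairs $(e,\sigma(e))$.*
2. *Suppose it is unsatisfiable, and let $A$ be a set of erasers of probability at least $\beta$. For all but a $\beta$ fraction of $e\in E$, every pair $(e,o)$ is erased by some member of $A$.*

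*Proof.* For the first part, let $\sigma(e)$ be the view of a proof $\pi$ that is always accepted. The probability that $R$ contains some pair $(q,\pi_q)$ is at most $\sum_q\beta\mu_q=\beta$.

For the second part, let $E'$ consist of those $e$ that have a view $\sigma(e)$ erased by no member of $A$. These views are accepted, since $A$ is nonempty. Suppose that $|E'|>\beta|E|$. Let $L_q$ be the set of symbols assigned to position $q$ by the views $\sigma(e)$ with $e\in E'$. Every member of $A$ avoids all pairs $(q,\alpha)$ with $\alpha\in L_q$, so

$$\beta\le\exp\Big(-\beta\sum_q\mu_q|L_q|\Big).$$

It follows that

$$\mathbb E_e\,\frac1m\sum_{j=1}^m|L_{q_j(e)}|\le\frac{\ln(1/\beta)}\beta\le\frac1{2\beta^2}.$$

By Markov's inequality, the inner average exceeds $\beta^{-3}$ for at most a $\beta/2$ fraction of $E$. For every other $e\in E'$, the AM–GM inequality gives $\prod_j|L_{q_j(e)}|\le\beta^{-3m}$.

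Draw a proof by choosing each symbol independently and uniformly from $L_q$, or arbitrarily if $L_q$ is empty. For each such $e$, it agrees with $\sigma(e)$ with probability at least $\beta^{3m}$. Some proof is therefore accepted with probability greater than $\beta^{3m+1}/2\ge\beta^{5m}$. By (2), this contradicts the soundness of the verifier. □

### 4.2 The Hard Distribution

An *address* is a pair $(\tau,e)\in[K]\times E$, and $\tau$ is its *tag*. Addresses are encoded bijectively by $\kappa=\log(K|E|)=O(\log N)$ bits. A *station* is a sequence of fewer than $r$ views, possibly empty. A *route* is a sequence $h=(s_1,o_1,\dots,s_r,o_r)$ of addresses and views. Its $j$-th station is $(o_1,\dots,o_{j-1})$, and it *takes* the view $o_j$ there.

The features are $\kappa$ address bits for each station and one bit $x_h$ for each route. Each class has probability $1/2$.

- **Class 1.** Give every station $u$ an independent uniform address $\varphi(u)$, and write it in the address bits of $u$. Call a route *valid* if $s_j=\varphi(o_1,\dots,o_{j-1})$ for all $j$. Set $x_h=1$ for valid routes and $x_h=0$ for the others. This pattern $x(\varphi)$ has no stars.
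- **Class 0.** Draw independent erasers $\omega=(R_1,\dots,R_K)$, one per tag. Set all address bits to $*$. Call a route *erased* if for some $j$, writing $s_j=(\tau,e)$, the eraser $R_\tau$ erases $(e,o_j)$. Set $x_h=*$ for erased routes and $x_h=0$ for the others.

There are at most $2(2^\kappa|O|)^r$ features. This is $2^{O(\log^2N)}$, because $|O|\le N^m$ and $rm=O(\log N)$.

**Lemma 5.** *If the formula is satisfiable, a tree of depth $r\kappa+1$ has error at most $1/\ell$.*

*Proof.* Take $\sigma$ from Lemma 4 and start at the empty station. At the current station, read its address $(\tau,e)$ and take the view $\sigma(e)$. After $r$ steps this defines a route $h$, and the tree predicts $x_h$.

On class 1 this route is valid, so the prediction is correct. On class 0, with probability at least $1-K\beta=1-1/\ell$, no $R_\tau$ erases any pair $(e,\sigma(e))$. In that case $x_h=0$ however the adversary sets the addresses. □

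### 4.3 Shallow Trees Fail

A tree may choose its views after seeing many addresses, so we cannot apply Lemma 4 to each station in isolation. We instead maintain a set of class 0 samples that can be modified to defeat every later choice of views.

**Lemma 6.** *If the formula is unsatisfiable, every tree $T$ of depth less than $\ell$ has error at least $\frac12(1-1/\ell)$.*

*Proof.* Let $W$ be the set of $\omega$ for which $T$ predicts 0 on all completions of the pattern of $\omega$. Put $a_0=\Pr[\omega\in W]$ and $a_1=\Pr[T(x(\varphi))=1]$. The error of $T$ is $1-(a_0+a_1)/2$, so it suffices to show that $a_0a_1\le\ell^{-2}$. Suppose otherwise.

*Exposing addresses.* Run $T$ on $x(\varphi)$ and reveal $\varphi$ as needed. A query to an address bit exposes the address of its station. A query to $x_h$ exposes the addresses of the $r$ stations of $h$. At most $M=r\ell\le\ell^2$ stations are exposed.

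List their addresses in order of first exposure, and pad the list with fresh random addresses to obtain $(\tau_1,e_1),\dots,(\tau_M,e_M)$. Each newly exposed station is determined by the earlier addresses. The listed addresses are therefore independent and uniform.

*Tracking class 0.* Write $\omega[\tau\leftarrow R]$ for $\omega$ with its coordinate $\tau$ replaced by $R$. Define $W_0=W$ and

$$W_j=\big\{\omega:\ \text{for every }o\in O\text{ there is an }R\text{ erasing }(e_j,o)\text{ with }\omega[\tau_j\leftarrow R]\in W_{j-1}\big\}.$$

Draw $\omega$ independently of $\varphi$ and the padding. We claim that

$$\Pr[\omega\in W_{j-1}\setminus W_j]\le\beta.\tag{3}$$

Condition on the first $j-1$ addresses, on $\tau_j$, and on all coordinates of $\omega$ other than $\tau_j$. This fixes the set $A=\{R:\omega[\tau_j\leftarrow R]\in W_{j-1}\}$. If $A$ has probability below $\beta$, then so does the event $\omega\in W_{j-1}$. Otherwise Lemma 4 applies to $A$, and $\omega\notin W_j$ has probability at most $\beta$ over the uniform choice of $e_j$. This proves (3).

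Now consider the event that $T(x(\varphi))=1$, that $\omega\in W_M$, and that the tags $\tau_1,\dots,\tau_M$ are distinct. Its probability is at least

$$a_0a_1-M\beta-\frac{M^2}{2K}>\ell^{-2}-\ell^{-5}-\tfrac12\ell^{-2}>0 .$$

Fix an outcome in this event.

*Choosing what to erase.* Let $P$ be the set of valid routes whose bits were queried, so $|P|<2^r$. For each exposed station $u$, let $o(u)$ be a view that is taken at $u$ by the largest number of routes in $P$.

Every route in $P$ takes $o(u)$ at one of its stations $u$. If it did not, the number of routes in $P$ that share its first $j$ views would at least halve at each step $j=1,\dots,r$. This number stays at least 1, which would force $|P|\ge2^r$.

*Constructing an adversarial example.* For $j=M,M-1,\dots,1$, let $u_j$ be the $j$-th exposed station. By the definition of $W_j$, we can replace coordinate $\tau_j$ of the current tuple by an eraser that erases $(e_j,o(u_j))$, so that the new tuple lies in $W_{j-1}$. For padding addresses we use an arbitrary view. The tags are distinct, so no replacement is overwritten. We end with a tuple $\omega'\in W$ under which every route in $P$ is erased.

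The pattern of $\omega'$ is compatible with every answer that $T$ received on $x(\varphi)$. Its address bits are $*$. The route bits that were answered 1 belong to $P$ and are $*$. The route bits that were answered 0 are 0 or $*$. Some completion thus reaches the same leaf as $x(\varphi)$, where $T$ predicts 1. This contradicts $\omega'\in W$. □

### 4.4 From Depth to Runtime

We pass from depth to size by XOR substitution and a random restriction, a standard device in proof complexity (see [3]).

*Proof of Proposition 1.* Replace every feature by a pair of features. To generate a sample, first draw a labeled pattern $x$ as in Sect. 4.2. Independently draw a restriction $\rho$ that, in each pair $j$, fixes a uniformly chosen member to a uniform bit $\xi_j$. Give the other member the value $x_j\oplus\xi_j$, where $*\oplus\xi_j=*$. The bounds on the number of features and the sampling time follow from the construction.

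If the formula is satisfiable, run the tree of Lemma 5 on the XORs of the pairs. The error is unchanged, and the depth is $2(r\kappa+1)=O(r\log N)$.

Suppose it is unsatisfiable and $T$ has at most $2^{\ell/4}$ leaves. Each $\rho$ turns $T$ into a tree $T_\rho$ on the original features, from which we remove fixed and repeated queries. Then $\mathrm{err}(T)=\mathbb E_\rho\,\mathrm{err}(T_\rho)$.

A path that inspects at least $\ell$ different pairs is compatible with $\rho$ with probability at most $(3/4)^\ell$. So $T_\rho$ has depth at least $\ell$ with probability at most $2^{\ell/4}(3/4)^\ell$, which is at most $1/\ell$ for $\ell\ge32$. Lemma 6 gives

$$\mathrm{err}(T)\ge\tfrac12(1-1/\ell)^2\ge\tfrac12-1/\ell.\qquad\square$$

*Proof of Theorem 2.* Given a formula of size $N$, apply Proposition 1 with the largest allowed $r$. Put $D=\lceil C\log^2N\rceil$ and $c=c_0+1$. For large $N$ we have $d\le2^D$ and $g(D)\le\ell/4$, and also $g(D)=N^{o(1)}$.

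Run the supposed learner for $2^{g(D)}$ steps, and reject if it returns no tree. A returned tree has at most $2^{\ell/4}$ leaves. Its adversarial loss on a sample is computed by enumerating its leaves. With $O(\ell^2)$ fresh samples we estimate its error to within $1/\ell$, with probability at least $0.99$. We accept if the estimate is at most $1/2-3/\ell$.

If the formula is satisfiable, then $\mathrm{OPT}_D\le1/\ell\le1/g(D)$. With probability at least $2/3$ the tree has error at most $1/2-4/\ell$, so we accept with probability at least $0.65$. If it is unsatisfiable, the error is at least $1/2-1/\ell$, so we accept with probability at most $0.01$. The total time is $2^{O(g(D)+\log^2N)}=2^{N^{o(1)}}$, contrary to the assumption. □

The two bounds also nearly agree on the trade-off between time and depth. Take $k=\lceil\log N\rceil$ and $D=\lceil Crk\rceil$, with $r$ in the range of Proposition 1, and fix $\delta$. Algorithm 1 needs time $\exp(2^{O(k)})$ and depth $2^{O((D/k)\log D)}$. By the same reduction, a learner with runtime $\exp(2^{o(k)})$ needs depth $2^{\Omega(D/k)}$ in the worst case.

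## 5 Greedy Trees on the Training Set

The problem becomes much easier if only the training error matters. As in adversarial pruning [21], we discard some samples and fit the rest. Here the failures of the greedy learner determine which samples to discard. The splitting rule counts conflicting pairs, a known technique for minimizing depth when no errors are allowed [6,11].

**Theorem 3.** *Let $F$ be the least number of adversarial errors of a depth-$D$ tree on $n\ge2$ samples, and let $0<\delta\le1/4$. In time $d\cdot n^{O(D/\delta)}$ one can find a tree of depth $O(D\log n/\delta)$ with at most $F/(1-2\delta)$ adversarial errors.*

*Proof.* Let $I$ and $J$ be nonempty sets of samples of class 0 and class 1, respectively. A pair in $I\times J$ *survives* on one side of a split if both perturbation sets meet that half-space. Call $(I,J)$ *stuck* if every split in $Q$ has a side on which more than a $1-\delta/D$ fraction of the pairs survive. Put $u=\mathbf 1_I/|I|+\mathbf 1_J/|J|$, so that $\|u\|_2^2\le2$.

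Let $z^*\in\{0,1\}^n$ indicate the errors of an optimal depth-$D$ tree over $Q$. If $(I,J)$ is stuck, follow such sides down this tree. By (F1), at least a $1-\delta$ fraction of the pairs reach the resulting leaf, and each of these pairs contains an error. Hence $\langle u,z^*\rangle\ge1-\delta$.

Assume for now that $F$ is known. Maintain a point $z$ of $Z=\{z\ge0:\sum_iz_i\le F\}$, starting at 0. For $\theta\in[0,1-2\delta]$, keep the class 0 samples with $z_i\le\theta$ and the class 1 samples with $z_i\le1-2\delta-\theta$. A uniform $\theta$ discards sample $i$ with probability at most $z_i/(1-2\delta)$. Among the $O(n)$ distinct outcomes we can thus choose one that discards at most $F/(1-2\delta)$ samples.

Grow a tree from the top. At a node, let $I$ and $J$ be the kept samples of each class whose perturbation sets meet all half-spaces on its path. If one of these sets is empty, create a leaf that predicts the other class. Otherwise, unless $(I,J)$ is stuck, choose a split with at most a $1-\delta/D$ fraction of the pairs surviving on each side. The depth is at most $1+(2D/\delta)\ln n$. If no node is stuck, all kept samples are robustly correct and we are done.

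At a stuck node, the rule for keeping samples gives $\langle u,z\rangle\le1-2\delta$, so $\langle u,z^*-z\rangle\ge\delta$. Replace $z$ by the Euclidean projection of $z+\delta u/2$ onto $Z$, and restart. Since $z^*\in Z$, this lowers $\|z-z^*\|_2^2$ by at least $\delta^2/2$. There are therefore at most $2n/\delta^2$ restarts.

To remove the assumption that $F$ is known, try $F=0,1,\dots,n$ with this limit on restarts, and return the first success. Each attempt creates $n^{O(D/\delta)}$ nodes, at a cost of $d\cdot n^{O(1)}$ each. □

## 6 Conclusions

We determined the time needed to learn a single tree that competes with the best robust tree of depth $D$. For at most $2^D$ features and fixed accuracy it is $\exp(2^{D^{1/2\pm o(1)}})$, where the lower bound assumes that 3-SAT has no randomized $2^{N^{o(1)}}$-time algorithm. Growing a large tree and relabeling it is therefore an essentially optimal approach, and it is asymptotically much faster than exhaustive search. Robust trees are nevertheless far harder to learn than ordinary trees, although near-optimal training error is attainable in quasi-polynomial time.

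These are worst-case results, and the constants in Algorithm 1 are too large for direct use. The lower bound concerns single trees and makes no claim about ensembles. It remains open to remove the polylogarithmic gap in the top exponent, and to find natural conditions on the data under which small lists suffice in Algorithm 1.

## References

1. Ahmadi, S., Blum, A., Montasser, O., Stangl, K.: Agnostic multi-robust learning using ERM. arXiv:2303.08944 (2023)
2. Babai, L., Moran, S.: Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. J. Comput. Syst. Sci. **36**(2), 254–276 (1988)
3. Ben-Sasson, E.: Size-space tradeoffs for resolution. SIAM J. Comput. **38**(6), 2511–2525 (2009)
4. Calzavara, S., Lucchese, C., Tolomei, G., Abebe, S.A., Orlando, S.: Treant: training evasion-aware decision trees. Data Min. Knowl. Disc. **34**(5), 1390–1420 (2020)
5. Chen, H., Zhang, H., Boning, D., Hsieh, C.J.: Robust decision trees against adversarial examples. In: ICML, pp. 1122–1131 (2019)
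6. Cicalese, F., Laber, E., Saettler, A.M.: Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. In: ICML (2014)
7. Dinur, I., Harsha, P., Kindler, G.: Polynomially low error PCPs with polyloglog n queries via modular composition. In: STOC (2015)
8. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Inf. Process. Lett. **89**(5), 247–254 (2004)
9. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. **82**(3), 231–246 (1989)
10. Gnecco Heredia, L., Pydi, M.S., Meunier, L., Negrevergne, B., Chevaleyre, Y.: On the role of randomization in adversarially robust classification. In: NeurIPS (2023)
11. Guillory, A., Bilmes, J.: Interactive submodular set cover. In: ICML (2010)
12. Hanneke, S., Shaeiri, A.: Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260 (2026)
13. Koch, C., Strassle, C., Tan, L.Y.: Superpolynomial lower bounds for decision tree learning and testing. In: SODA (2023)
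14. Koller, D., Megiddo, N., von Stengel, B.: Fast algorithms for finding randomized strategies in game trees. In: STOC (1994)
15. Nijssen, S., Fromont, E.: Optimal constraint-based decision tree induction from itemset lattices. Data Min. Knowl. Disc. **21**(1), 9–51 (2010)
16. Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**(2), 264–280 (1971)
17. Vardi, G.: Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514 (2026)
18. Vos, D., Verwer, S.: Efficient training of robust decision trees against adversarial examples. In: ICML, pp. 10586–10595 (2021)
19. Vos, D., Verwer, S.: Robust optimal classification trees against adversarial examples. In: AAAI (2022)
20. Vos, D., Verwer, S.: Adversarially robust decision tree relabeling. In: ECML PKDD 2022. LNAI, vol. 13715, pp. 203–218 (2023)
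21. Yang, Y.Y., Rashtchian, C., Wang, Y., Chaudhuri, K.: Robustness for non-parametric classification: a generic attack and defense. In: AISTATS, pp. 941–951 (2020)
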